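# Existence in mean-variance hedging under closed trading constraints: a characterisation in the Black–Scholes model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mean-variance hedging in a multidimensional, possibly incomplete Black–Scholes model with constant coefficients and Brownian filtration, where the amounts invested must lie in a fixed nonempty closed set $C$. We prove that every square-integrable claim has an optimal hedge if and only if $C$ is convex or invariant under translations along the Merton portfolio of the linear span of $C-C$. In all other cases, the claims without an optimal hedge are dense in $L^2$, although the set of terminal gains is closed. No boundedness or regularity of $C$ is assumed. The proof constructs claims for which an optimal hedge would yield a strong solution of Tanaka's equation.

*Keywords:* Mean-variance hedging; nonconvex constraints; best approximation; Tanaka's equation; Bellman equation

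2020 Mathematics Subject Classification: Primary 91G10; 93E20; Secondary 49N10; 41A50; 60H10

## 1. Introduction

Mean-variance hedging asks for the self-financing strategy whose final wealth is closest in mean square to a given payoff. Under trading constraints, this is a projection onto a subset of a Hilbert space. Czichowsky and Schweizer [7] proved that this subset is closed under general conditions which do not involve convexity of the constraints. Their existence theorem, however, assumes convexity. This excludes round lots, minimum position sizes and limits on the number of assets held. Since exponential utility maximisation only needs closed constraints [12], one may suspect that convexity is an artefact of the method. We show that it is not, and we determine all exceptions in the standard model.

To be precise, let $S_t=\mu t+\sigma W_t$ be the cumulative returns of $d$ assets, where $W$ is a Brownian motion generating the filtration and $\sigma$ has rank $d$. Strategies $\vartheta$ are square-integrable and take values in a nonempty closed set $C\subseteq\mathbb R^d$. For a claim $H\in L^2$, the problem is to

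$$\text{minimise }\ \mathrm E\Big[\Big|x+\int_0^T\vartheta_t\,\mathrm dS_t-H\Big|^2\Big],$$

with the initial capital $x$ either fixed or free. Let $\pi^*$ be the maximiser of $\mu^\top\pi-\frac12|\sigma^\top\pi|^2$ over $\pi\in\operatorname{span}(C-C)$. Our main result, Theorem 5.1, says that there is a solution for every $H$ *if and only if*

$$C\text{ is convex}\qquad\text{or}\qquad C+\mathbb R\pi^*=C. \tag{1.1}$$

If (1.1) fails, then every claim, even an attainable one, is an $L^2$-limit of claims without an optimal hedge.

The obstruction can be guessed from the case $d=1$, $\mu>0$, $C=\{-1,1\}$, $H=0$. The investor would like to be short when wealth is positive and long when it is negative. This leads to Tanaka's equation, which has no strong solution. For a general closed set, however, there is no such symmetry, the set may be very irregular, and its gaps may be orthogonal to the drift. We therefore use the claim itself to create the symmetry. If $C$ is not invariant, value functions with a whole interval of curvatures are available. If $C$ is also nonconvex, a random choice among these produces a value function which touches a prescribed parabola at two prescribed points. Taking these points to be plus and minus a reflected Brownian motion then forces Tanaka's equation.

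Section 2 formulates the problem, and Section 3 shows that (1.1) is sufficient. Section 4 constructs the value functions just described. Section 5 proves necessity, draws some consequences and ends with a comparison to the literature.

## 2. Formulation of the problem

Let $W$ be an $\mathbb R^n$-valued Brownian motion under $\mathrm P$ and $(\mathcal F_t)_{t\ge0}$ its augmented filtration. Fix $T>0$ and write $L^2=L^2(\mathcal F_T,\mathrm P)$, with norm $\|\cdot\|$. Let $\mu\in\mathbb R^d$, let $\sigma\in\mathbb R^{d\times n}$ have rank $d\le n$, and put $S_t=\mu t+\sigma W_t$. Integrands for $S$ are discounted amounts in the Black–Scholes model, or numbers of shares in the Bachelier model.

For a nonempty closed $C\subseteq\mathbb R^d$, let $\Theta(C)$ consist of the predictable $C$-valued $\vartheta$ with $\mathrm E\int_0^T|\vartheta_t|^2\mathrm dt<\infty$. For $H\in L^2$, we consider

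$$\mathrm E\Big[\Big|x+\int_0^T\vartheta\,\mathrm dS-H\Big|^2\Big]=\min_{\vartheta\in\Theta(C)}! \tag{2.1}$$

for a fixed $x\in\mathbb R$, and

$$\mathrm E\Big[\Big|x+\int_0^T\vartheta\,\mathrm dS-H\Big|^2\Big]=\min_{(x,\vartheta)\in\mathbb R\times\Theta(C)}! \tag{2.2}$$

It is convenient to change coordinates. Set

$$\lambda=\sigma^\top(\sigma\sigma^\top)^{-1}\mu,\qquad B_t=W_t+\lambda t,\qquad Z=\mathcal E(-\lambda\cdot W),\qquad K=\sigma^\top C.$$

Then $K$ is closed, and $B$ is a Brownian motion on $[0,T]$ under $\mathrm{dQ}=Z_T\,\mathrm{dP}$. The vector $a=\sigma^\top\pi^*$ is the orthogonal projection of $\lambda$ onto $\operatorname{span}(K-K)$. We call $K$ *invariant* if $K+\mathbb Ra=K$. Thus (1.1) says that $K$ is convex or invariant.

For closed $U\subseteq\mathbb R^n$, let $\mathcal U(U)$ be the set of predictable $U$-valued $u$ with $\|u\|^2:=\mathrm E\int|u_s|^2\mathrm ds<\infty$ on the time interval under consideration. Put $G_t(u)=\int_0^tu\cdot\mathrm dB$. The map $\vartheta\mapsto u=\sigma^\top\vartheta$ identifies $\Theta(C)$ with $\mathcal U(K)$, and $\int\vartheta\,\mathrm dS=G(u)$. The letter $c$ denotes constants which may change from line to line.

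We recall two results.

**Proposition 2.1.** *The quantities $\|x+G_\tau(u)\|$ and $|x|+\|u\|$ are equivalent for $x\in\mathbb R$ and square-integrable predictable $u$ on $[0,\tau]$, uniformly in $\tau\le T$. In particular, $G_T(\mathcal U(K))$ and $\mathbb R+G_T(\mathcal U(K))$ are closed in $L^2$.*

*Proof.* See Propositions 3.4 and 3.5 and Theorem 3.1 of [7]. ∎

**Proposition 2.2.** (a) *The points which have a nearest point in a given nonempty closed subset of a Hilbert space are dense.*

(b) *If a closed subset of $\mathbb R^n$ is not convex, then some point has at least two nearest points in it.*

*Proof.* See [9] for (a). Part (b) is the Bunt–Motzkin theorem; see [10]. ∎

## 3. Existence of a solution

In the invariant case, we combine the classical completion of squares for quadratic hedging (see [3] for its general form) with a pointwise projection as in [12].

**Theorem 3.1.** *If (1.1) holds, then (2.1) and (2.2) have a solution for every $H\in L^2$.*

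*Proof.* For convex $C$, this follows from Proposition 2.1 and the projection theorem, as in Theorem 4.1 of [7].

Let $K$ be invariant. After absorbing the gains of a constant strategy into $H$, we may assume that $0\in K$. Then $u\cdot\lambda=u\cdot a$ on $K$, so we may also assume that $\lambda=a$. Let $(Y,\zeta)$ be the square-integrable solution of the linear backward equation $\mathrm dY=\zeta\cdot\mathrm dB$, $Y_T=H$. Put $X=x+G(u)-Y$ and $L_t=e^{-|a|^2(T-t)}$. Itô's formula for $LX^2$ gives

$$\mathrm E[X_T^2]=L_0(x-Y_0)^2+\mathrm E\int_0^TL_t|u_t+aX_t-\zeta_t|^2\,\mathrm dt .$$

Since $u+aX$ is $K$-valued, the last term is at least $\mathrm E\int_0^TL_t\operatorname{dist}(\zeta_t,K)^2\mathrm dt$.

Let $\operatorname{pr}$ be a Borel selection of nearest points in $K$, so that $|\operatorname{pr}(z)|\le2|z|$. Solve the linear equation

$$\mathrm dX=(\operatorname{pr}(\zeta)-\zeta-aX)\cdot\mathrm dB,\qquad X_0=x-Y_0 .$$

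Then $u=\operatorname{pr}(\zeta)-aX$ is in $\mathcal U(K)$ and attains the lower bound. For (2.2), take in addition $x=Y_0$. ∎

**Example 3.1.** Let $C=C_0+\mathbb R(\sigma\sigma^\top)^{-1}\mu$ with $C_0$ nonempty and compact. This describes free trading in the Merton fund on top of an arbitrarily restricted position. Then (1.1) holds, although $C$ need not be convex.

## 4. The value functions

### 4.1. Translating, tilting and pasting

For $\tau\le T$ and $H\in L^2(\mathcal F_\tau)$, define

$$w_{\tau,H}(y)=\inf_{u\in\mathcal U(K)}\mathrm E[(y+G_\tau(u)-H)^2].$$

The function $w_{\tau,H}(y)-y^2$ is concave, and $w_{\tau,H}(y)^{1/2}$ is 1-Lipschitz in $y$ and in $H$. Let $\mathcal V_\tau(\varepsilon)$ be the set of functions which differ by a constant from some $w_{\tau,H}$ with $\|H\|\le\varepsilon$. We call $H$ a *claim for* such a function. Because $\mathrm E[Z_\tau G_\tau(u)]=0$, we have

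$$w_{\tau,\,H-b+pZ_\tau/2}(y)=w_{\tau,H}(y+b)-py+\text{const}\qquad(b,p\in\mathbb R). \tag{4.1}$$

So value functions can be translated, and affine functions can be added to them. They can also be pasted together.

**Lemma 4.1.** *Let $\rho\le\tau$ be a stopping time, $\xi\in L^2(\mathcal F_\rho)$ and $W'=W_{\rho+\cdot}-W_\rho$. Let $\omega\mapsto H^\omega\in L^2(\mathcal F_{\tau-\rho(\omega)})$ be bounded and $\mathcal F_\rho$-measurable as a map into $L^2$. Put $H=\xi+H^\omega(W')$. Then $\|H\|\le\|\xi\|+\sup_\omega\|H^\omega\|$, and for $y\in\mathbb R$ and $u\in\mathcal U(K)$,*

$$\inf_{u'\in\mathcal U(K),\ u'=u\text{ on }[0,\rho]}\mathrm E[(y+G_\tau(u')-H)^2]=\mathrm E\big[w_{\tau-\rho,H^\omega}(y+G_\rho(u)-\xi)\big].$$

*Proof.* The Brownian motion $W'$ is independent of $\mathcal F_\rho$, which gives the norm bound. Given $\mathcal F_\rho$, the part of $u'$ after $\rho$ is almost surely a strategy for $W'$; see [4]. This gives "$\ge$".

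For "$\le$", fix a dense sequence in $\mathcal U(K)$ and $\eta>0$. After $\rho$, apply to $W'$ the first member of the sequence which is $\eta$-optimal for the conditional problem. This choice is $\mathcal F_\rho$-measurable. The resulting strategy is square-integrable by Proposition 2.1, applied conditionally. ∎

### 4.2. Regularity

We use the following form of the Evans–Krylov theorem.

**Proposition 4.1.** *Let $F(q,p,x)$ be concave in $q$ and Lipschitz with constant $c$. Suppose that $|F(0,0,x)|\le c$ and that $F$ increases in $q$ at rate at least $1/c$. Let $\psi$ be a continuous viscosity solution of $\psi_t=F(\psi_{xx},\psi_x,x)$ on an open rectangle, with $|\psi|\le c$. Then $\psi\in C^{1,2}$, and $\psi_x,\psi_{xx}$ are bounded in a Hölder norm on each compact subset. The exponent and the bound depend only on $c$ and the geometry.*

*Proof.* The interior $C^{1+\alpha}$-estimate of [6] allows us to regard $\psi_x$ as a Hölder-continuous coefficient. The Evans–Krylov and Schauder estimates of [19] then apply. ∎

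For a nonempty closed $U$ with $r:=\operatorname{dist}(0,U)>0$, put

$$\mathcal H(\beta,q)=\inf_{u\in U}\big(\tfrac12q|u|^2+\beta\cdot u\big).$$

This is finite and continuous for $q>0$. If $U$ is unbounded, the associated Bellman equation is not uniformly parabolic. The next lemma shows that this does no harm near a quadratic function.

**Lemma 4.2.** *For $M\ge1$, there are $\eta_0,\alpha,c>0$, depending only on $U$ and $M$, with the following property. Suppose that $f(x)-x^2$ is concave, $x^2/2-M\le f(x)\le M(1+x^2)$, $|\beta|\le M$, $|x_0|\le M$ and $k\in[\frac12,1]$. For $\gamma\in\mathbb R^n$, let*

$$V(t,x)=\inf_{u\in\mathcal U(U)}\mathrm E\Big[f\Big(x+\int_0^tu\cdot(\mathrm dW+\gamma\,\mathrm ds)\Big)+\int_0^t\beta\cdot u\,\mathrm ds\Big],$$

*and let $\Pi(t,x)=kx^2+t\mathcal H(\beta,2k)+\mathrm{const}$. Suppose that $0<\eta\le\eta_0$, $|\gamma|\le\eta$, and $|V-\Pi|\le\eta$ on $D=[\frac14,2]\times[x_0-2,x_0+2]$. Then $V$ is $C^{1,2}$ on $D'=(\frac12,\frac32)\times(x_0-1,x_0+1)$, and*

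$$\|(V-\Pi)(1,\cdot)\|_{C^{2+\alpha}[x_0-1/2,\,x_0+1/2]}\le c\eta .$$

*Proof.* By Brownian scaling, $V(t,x)$ is the infimum over controls on $[0,1]$ of

$$\mathrm E\Big[f\Big(x+\sqrt t\int_0^1u\cdot\mathrm dW+t\int_0^1\gamma\cdot u\,\mathrm ds\Big)+t\int_0^1\beta\cdot u\,\mathrm ds\Big].$$

For $(t,x)\in D$ and small $\eta_0$, the bounds on $f$ allow us to restrict to $\|u\|\le c$. We have $f(y')\le f(y)+f'(y)(y'-y)+(y'-y)^2$, where the right derivative satisfies $|f'(y)|\le c(1+|y|)$. Hence the displayed expression is semiconcave in $(t,x)\in D$ with a uniform constant. So are $V$ and $V-\Pi$.

Let $g$ be a supergradient of $V-\Pi$ at a point of $D'$. Moving a distance $\sqrt\eta$ in the direction $-g$ gives $-2\eta\le-\sqrt\eta\,|g|+c\eta$. Therefore

$$V-\Pi\text{ is Lipschitz on }D'\text{ with constant }c\sqrt\eta. \tag{4.2}$$

Define $\mathcal H_0$ like $\mathcal H$, but with $U$ intersected with a ball so large that $\mathcal H_0(\beta',q)=\mathcal H(\beta',q)$ for $|\beta'|\le M+1$ and $q\ge\frac12$. Then $\mathcal H_0$ is concave and Lipschitz, and it increases in $q$ at rate at least $r^2/2$. We claim that, in the viscosity sense on $D'$,

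$$V_t=\mathcal H_0(\beta+\gamma V_x,V_{xx}).$$

Dynamic programming with constant controls gives the subsolution property. Let a smooth $\varphi$ touch $V$ from below. By (4.2), we have $|\varphi_x|\le c$ and $\varphi_t\ge\mathcal H(\beta,2k)-c\sqrt\eta$ at the contact point. If $\varphi_{xx}\le\frac12$ there, then for small $\eta_0$,

$$\mathcal H_0(\beta+\gamma\varphi_x,\varphi_{xx})\le\mathcal H(\beta,2k)-r^2/4+c\eta\le\varphi_t .$$

If $\varphi_{xx}>\frac12$, then $\mathcal H_0$ agrees with $\mathcal H$ along $\varphi$ near the contact point, and the usual argument applies (see Section 4.3 of [17]). Indeed, we may take the contact to be strict. If the supersolution inequality failed, then $\varphi$ along the state process, plus the running cost, would be a submartingale for every control until the exit from a fixed neighbourhood. As $V-\varphi$ is bounded away from $0$ on the boundary of that neighbourhood, this contradicts dynamic programming.

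Now apply Proposition 4.1 to $\psi=(V-\Pi)/\eta$ and

$$F(q,p,x)=\eta^{-1}\big[\mathcal H_0\big(\beta+\gamma(2kx+\eta p),2k+\eta q\big)-\mathcal H_0(\beta,2k)\big].\qquad∎$$

### 4.3. An interval of curvatures

The failure of invariance enters only through the following observation.

**Lemma 4.3.** *If $s\mapsto\operatorname{dist}(z+s\lambda,K)^2$ is a polynomial of degree at most two for every $z\in\mathbb R^n$, then $K$ is invariant.*

*Proof.* Put $g=\operatorname{dist}(\cdot,K)^2$ and write $g(z+s\lambda)=g_2(z)s^2+g_1(z)s+g(z)$. Since the distance is Lipschitz, letting $s\to\infty$ shows that $g_2$ is constant. For each $s$, the function $z\mapsto g(z+s\lambda)-|z|^2$ is an infimum of affine functions. So $sg_1(z)+g(z)-|z|^2$ is concave in $z$. Dividing by $|s|$ and letting $s\to\pm\infty$ shows that $g_1$ is affine.

As $g$ is minimal on $K$, the function $g_1$ vanishes on $K$, and hence on the affine hull of $K$. For $z$ in that hull, Pythagoras' theorem gives $g(z+s\lambda)=g(z+sa)+s^2|\lambda-a|^2$. Thus the derivative of $g$ in the direction $a$ vanishes throughout the hull. Hence $g=0$ on $K+\mathbb Ra$. ∎

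**Lemma 4.4.** *Let $K$ not be invariant and let $\varepsilon\in(0,\frac14]$. There are $z_1\in\mathbb R^n$, $m>0$ and nondegenerate compact intervals $J\subset(0,\varepsilon\wedge T)$ and $J'\subseteq[1-\varepsilon/4,1]$ such that $v(\tau,x):=w_{\tau,\,z_1\cdot B_\tau}(x)$ has the following properties.*

(a) *The derivatives $v_x,v_{xx}$ are continuous on $J\times[-m-1,m+1]$. For each $\tau\in J$, the function $\frac12v_{xx}(\tau,\cdot)$ takes on $[-m,m]$ every value in $J'$.*

(b) *For $\tau\in J$ and $|b|\le m$, the function $F_{\tau,b}(y)=v(\tau,b+y)-v(\tau,b)-v_x(\tau,b)y$ is in $\mathcal V_\tau(\varepsilon)$ and satisfies $(1-\varepsilon/4)y^2\le F_{\tau,b}(y)\le y^2$ for all $y$.*

*Proof.* By Lemma 4.3, the squared distance to $K$ is not quadratic along some line with direction $\lambda$. This line contains a point $z_1\notin K$. Take $U=K-z_1$. For $u\in\mathcal U(U)$,

$$\mathrm E[(x+G_\tau(u))^2]=x^2+2x\,\mathrm E\int_0^\tau\lambda\cdot u\,\mathrm ds+\|G_\tau(u)\|^2,$$

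and $\|G_\tau(u)\|$ differs from $\|u\|$ by at most $|\lambda|\sqrt\tau\|u\|$. So for small $\tau$,

$$\mathcal H\big(2x\lambda,2(1-|\lambda|\sqrt\tau)^2\big)\le\frac{v(\tau,x)-x^2}{\tau}\le\mathcal H\big(2x\lambda,2(1+|\lambda|\sqrt\tau)^2\big). \tag{4.3}$$

As $\tau\to0$, both bounds tend to $\operatorname{dist}(z_1-x\lambda,K)^2-|\lambda|^2x^2$. Choose $m$ such that this limit is not quadratic on $[-m,m]$. Then neither is $v(\tau,\cdot)$ for small $\tau$.

For $|b|\le m+1$, consider

$$V(t,x)=\tau^{-1}\big[v(\tau t,b+\sqrt\tau x)-b^2-2b\sqrt\tau x\big].$$

This has the form in Lemma 4.2 with $f(x)=x^2$, $\beta=2b\lambda$ and $\gamma=\sqrt\tau\lambda$. Take $x_0=0$. By (4.3), $V$ converges to $x^2+t\mathcal H(\beta,2)$ on $D$ as $\tau\to0$, uniformly in $(t,x,b)$. Hence $v_x$ and $v_{xx}$ are jointly continuous for small $\tau>0$, and $v_{xx}(\tau,\cdot)\to2$ uniformly on $[-m-1,m+1]$. Also $v_{xx}\le2$, because $v-x^2$ is concave. Since $v_{xx}(\tau,\cdot)$ is not constant on $[-m,m]$, part (a) holds for a short interval $J$ around any sufficiently small $\tau$.

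The upper bound in (b) follows from concavity of $v-x^2$. The lower bound for $|y|\le1$ follows from Taylor's formula. By (4.3), $|v(\tau,x)-x^2|\le c\tau(1+x^2)$, and concavity then gives $|v_x(\tau,b)-2b|\le c\tau$. So $F_{\tau,b}(y)\ge(1-c\tau)y^2$ for $|y|\ge1$. Finally, by (4.1), a claim for $F_{\tau,b}$ is $z_1\cdot B_\tau-b+\frac12v_x(\tau,b)Z_\tau$. Its norm tends to $0$ with $\tau$, uniformly in $b$. ∎

### 4.4. Prescribing two points of contact

The next result is the main step. It is essential that $L$ and $R$ are attained exactly, and not only approximately.

**Proposition 4.2.** *Let $K$ be neither convex nor invariant, and let $\varepsilon\in(0,\frac14]$. There are $0<\tau_1<\tau_2<\varepsilon\wedge T$, a nondegenerate compact interval $I\subseteq[1-\varepsilon/4,1]$ and $0<R_0\le y_1$ with the following property. For all $\tau\in[\tau_1,\tau_2]$, $L\in I$ and $R\in[0,R_0]$, there is $w\in\mathcal V_\tau(2\varepsilon)$ with*

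$$w(\pm R)=0,\qquad w(y)\ge L(y^2-R^2)-\varepsilon(|y|-y_1)_+^2\quad\text{for all }y\in\mathbb R. \tag{4.4}$$

*Proof.* We use the notation of Lemma 4.4 and choose $[\tau_1,\tau_2]$ and $I$ in the interiors of $J$ and $J'$, respectively. All estimates below are uniform in $\tau$ and $L$.

*Step 1: a double well.* Choose $z$ with at least two nearest points in $K$. Put $U=K-z$, $r=\operatorname{dist}(0,U)>0$ and $\mathcal N=\{u\in U:|u|=r\}$. Choose a unit vector $e$ such that $e\cdot u$ is not constant on $\mathcal N$, and let

$$c_1=\max_{\mathcal N}e\cdot u-\min_{\mathcal N}e\cdot u>0,\qquad c_2=\max_{\mathcal N}e\cdot u+\min_{\mathcal N}e\cdot u .$$

With $W^1$ the first coordinate of $W$, define

$$\Xi(t,x)=c_2x-c_1\int_t^{t+1}\mathrm E|x+rW^1_s|\,\mathrm ds,\qquad\Phi(x)=\theta x^2+\Xi(1,x)-c_2x .$$

The function $\Phi$ is even. Its second derivative is $2\theta$ minus a positive mixture of centred Gaussian densities, so it increases strictly in $|x|$ towards $2\theta$. Fix $\theta>0$ with $\Phi''(0)<0$. Then $\Phi$ has exactly two minimisers $\pm x_*$, where $x_*>0$ and $\Phi''(\pm x_*)>0$.

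*Step 2: a random curvature.* Let $\delta>0$ be small and $k=L/(1-\theta\delta)$. For $h>0$, let $\zeta$ be $e\cdot(W_{2h}-W_h)/\sqrt h$, truncated at $\pm\delta^{-1/2}$. For small $\delta$, we have $k(1+\delta\zeta)\in J'$. Let $b=b(\zeta)$ be the smallest point of $[-m,m]$ with $v_{xx}(\tau,b)=2k(1+\delta\zeta)$.

There are $y_1,h_0>0$, depending on $\delta$, such that for $h\le h_0$, we have $\tau-2h\in J$ and

$$|F_{\tau-2h,b}(y)-k(1+\delta\zeta)y^2|\le\delta^2y^2+\varepsilon(|y|-2y_1)_+^2\quad\text{for all }y. \tag{4.5}$$

For $|y|\le4y_1$, this is uniform continuity of $v_{xx}$. For $|y|\ge4y_1$, the left-hand side is at most $\varepsilon y^2/4$ by Lemma 4.4(b). We decrease $h_0$ so that $\gamma:=\sqrt h\lambda$ and $A:=2y_1/\sqrt h$ satisfy $|\gamma|\le\delta^2$ and $A\ge1/\delta$.

Define

$$w_h(y)=\inf_{u\in\mathcal U(U)}\mathrm E\big[F_{\tau-2h,b}(y+G_{2h}(u))\big].$$

By Lemma 4.1, $w_h\in\mathcal V_\tau(\varepsilon+\|z\cdot B_{2h}\|)$, with the claim

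$$H_h=z\cdot B_{2h}+z_1\cdot(B_\tau-B_{2h})-b+\tfrac12v_x(\tau-2h,b)Z_\tau/Z_{2h}.$$

The variable $\zeta$ is continuous in probability in $h$, and its law does not depend on $h$. By Lusin's theorem, the bounded variable $b(\zeta)$ is therefore also continuous in probability. Hence

$$h\mapsto H_h\text{ is continuous from }(0,h_0]\text{ to }L^2. \tag{4.6}$$

We now rescale. For $t\in[0,2]$, let $\zeta$ instead be the truncation of $e\cdot(W_{t+1}-W_t)$, and put

$$\mathcal J(u)=\frac1h\,\mathrm E\Big[F_{\tau-2h,b(\zeta)}\Big(\sqrt h\Big(x+\int_0^{t+1}u\cdot(\mathrm dW+\gamma\,\mathrm ds)\Big)\Big)\Big],\qquad V(t,x)=\inf_{u\in\mathcal U(U)}\mathcal J(u).$$

Then $w_h(y)=hV(1,y/\sqrt h)$.

*Step 3: expansion of $V$.* In this step, constants do not depend on $\delta$, $h\le h_0$ or $t$. Put $\Pi(t,x)=k(x^2+r^2(t+1))$. We show that for small $\delta$ and all $x$,

$$V(t,x)\ge\Pi(t,x)-c\delta(1+|x|)-c\delta^2x^2-\varepsilon(|x|-A)_+^2, \tag{4.7}$$

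and that, uniformly in $t$ and $h\le h_0$ and locally uniformly in $x$,

$$\frac{V-\Pi}{k\delta}\longrightarrow\Xi\qquad\text{as }\delta\to0. \tag{4.8}$$

The Clark–Ocone formula gives $\zeta=\int_t^{t+1}\psi_s\,e\cdot\mathrm dW_s$, where $0\le\psi\le1$ and $\mathrm E[1-\psi_s]=\mathrm P[|W^1_1|\ge\delta^{-1/2}]\to0$. For $u\in\mathcal U(U)$, set $X=x+\int u\cdot\mathrm dW$ and

$$\mathcal D(u)=\mathrm E\int_0^{t+1}(|u|^2-r^2)\,\mathrm ds\ge0,\qquad\Gamma(u)=2\,\mathrm E\int_t^{t+1}\psi X\,e\cdot u\,\mathrm ds .$$

Itô's formula, together with Chebyshev's inequality for the second relation, gives

$$\mathrm E[k(1+\delta\zeta)X_{t+1}^2]=\Pi+k\delta\,\Gamma(u)+k\,\mathrm E\Big[(1+\delta\zeta)\int_0^{t+1}(|u|^2-r^2)\,\mathrm ds\Big],$$

$$\mathrm E[(|X_{t+1}|-A)_+^2]\le(|x|-A)_+^2+\mathcal D(u)+r^2A^{-2}\,\mathrm E\int_0^{t+1}X^2\,\mathrm ds .$$

Insert the upper and lower bounds from (4.5) into $\mathcal J(u)$. Their derivatives are bounded by $c|y|$, so omitting the drift $\gamma$ changes the result by at most $c\delta^2(1+x^2+\mathcal D(u))$. Since $k(1-\sqrt\delta)-\varepsilon-c\delta^2\ge\frac12$ for small $\delta$, we obtain

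$$\mathcal J(u)\ge\Pi+k\delta\,\Gamma(u)+\tfrac12\mathcal D(u)-c\delta^2(1+x^2)-\varepsilon(|x|-A)_+^2 . \tag{4.9}$$

For $\mathcal N$-valued $u$ and $|x|\le A$, we obtain in the same way

$$\mathcal J(u)\le\Pi+k\delta\,\Gamma(u)+c\delta^2(1+x^2). \tag{4.10}$$

From $|\Gamma(u)|\le c(|x|+\|u\|)\|u\|$ and $\|u\|^2\le3r^2+\mathcal D(u)$, it follows that

$$k\delta|\Gamma(u)|\le\tfrac14\mathcal D(u)+c\delta(1+|x|)+c\delta^2x^2 . \tag{4.11}$$

Together, (4.9) and (4.11) prove (4.7).

Now keep $x$ in a compact set. If $u$ is $\mathcal N$-valued, then $X$ has the law of $x+rW^1$ by Lévy's theorem. Moreover,

$$\min_{u'\in\mathcal N}2X\,e\cdot u'=c_2X-c_1|X| .$$

Hence $\Gamma(u)\ge\Xi-o(1)$, uniformly over such $u$. Choosing a minimising $u'$ at the points of a fine time grid and holding it until the next point yields an $\mathcal N$-valued control with $\Gamma(u)\le\Xi+o(1)$. By (4.10), this gives the upper bound in (4.8).

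For the lower bound, it suffices to consider $u$ with $\mathcal J(u)\le\Pi+c\delta$. These satisfy $\mathcal D(u)\le c\delta$ by (4.9) and (4.11). As $U$ is closed, there is for each $\eta>0$ a constant $c_\eta$ with

$$\operatorname{dist}(u',\mathcal N)^2\le\eta+c_\eta(|u'|^2-r^2)\quad\text{for all }u'\in U.$$

So $u$ is within $o(1)$ in norm of an $\mathcal N$-valued control, and again $\Gamma(u)\ge\Xi-o(1)$. With (4.9), this proves (4.8).

*Step 4: convergence in $C^2$.* Conditioning at time $t$, as in the proof of Lemma 4.1, shows that $V$ has the form in Lemma 4.2 with $f=V(0,\cdot)$ and $\beta=0$. The function $f(x)-x^2$ is concave because every $F_{\tau-2h,b}(y)-y^2$ is. The required bounds on $f$ follow from (4.7) and Lemma 4.4(b). Also $\mathcal H(0,2k)=kr^2$.

By (4.8), Lemma 4.2 applies with $\eta=c\delta$ for $x_0$ in any compact set. Thus $(V-\Pi)(1,\cdot)/\delta$ is locally bounded in $C^{2+\alpha}$, and (4.8) holds at $t=1$ in $C^2_{\rm loc}$. Put

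$$\Phi_h(x)=\frac{V(1,x)-Lx^2-2kr^2+\varepsilon(|x|-A)_+^2}{k\delta}-c_2x .$$

Since $k-L=k\theta\delta$ and $A\ge1/\delta$, we have $\Phi_h\to\Phi$ in $C^2_{\rm loc}$ as $\delta\to0$, uniformly in $h\le h_0$. By (4.7), also $\Phi_h(x)\ge\theta x^2/2-c(1+|x|)$ for all $x$.

*Step 5: choice of $h$.* Take compact intervals $I_\pm$, centred at $\pm x_*$ and of length at most $x_*$, on which $\Phi''>0$. Choose $p_0>0$ so small that for $|p|\le p_0$, all minimisers of $\Phi(x)-px$ are interior to $I_+\cup I_-$. For $p=\pm p_0$, they lie in $I_\pm$. By Step 4, we can fix $\delta$ so small that the same holds for every $\Phi_h$, that $\Phi_h''>0$ on $I_\pm\subset[-A,A]$, and that $\delta\le k\theta$.

The difference of the minima of $\Phi_h(x)-px$ over $I_+$ and over $I_-$ is continuous and strictly decreasing in $p$, and it changes sign. It therefore vanishes at a unique $p(h)\in(-p_0,p_0)$. For this value, there are exactly two global minimisers $x_\pm(h)\in I_\pm$.

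By (4.6), $\Phi_h-\Phi_h(0)$ is continuous in $h$, locally uniformly in $x$. By uniqueness and compactness, $p(h)$ and $x_\pm(h)$ are then continuous. Put $y_\pm=\sqrt h\,x_\pm(h)$. The continuous function $h\mapsto(y_+-y_-)/2$ lies between $\frac12x_*\sqrt h$ and $\frac32x_*\sqrt h$. So it takes every value $R\in(0,R_0]$, where $R_0:=\frac12x_*\sqrt{h_0}$.

For the corresponding $h$, undoing the scaling gives an affine function $\ell$ with slope $O(\sqrt h)$ such that

$$w_h(y)-\ell(y)\ge L(y-y_+)(y-y_-)-\varepsilon(|y|-2y_1)_+^2,$$

and both sides vanish at $y_\pm$. Let $\bar y=(y_++y_-)/2$ and $w=(w_h-\ell)(\cdot+\bar y)$. After decreasing $h_0$, we have $|\bar y|\le y_1$, $R_0\le y_1$ and, by (4.1), $w\in\mathcal V_\tau(2\varepsilon)$. Then (4.4) holds.

For $R=0$, take $w=F_{\tau,b}$ with $v_{xx}(\tau,b)=2k$. Here (4.4) follows from (4.5) with $h=0$ and $\zeta=0$, since $k-\delta^2\ge L$. ∎

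## 5. Nonexistence of a solution

### 5.1. A small claim without an optimal hedge

In this subsection, $K$ is neither convex nor invariant. Let $z$ have two distinct nearest points $\bar u\pm e$ in $K$. Multiplying $K$, the capital and all claims by a positive constant, we may assume that $|e|=1$. Then $z':=z-\bar u$ is orthogonal to $e$, and

$$\Lambda(u):=|u|^2-1-2z'\cdot u\ge0\quad\text{for }u\in K-\bar u,\qquad\Lambda(\pm e)=0. \tag{5.1}$$

**Proposition 5.1.** *For each $\varepsilon\in(0,\frac14]$, there are $\tau\in(0,\varepsilon\wedge T)$ and $H^*\in L^2(\mathcal F_\tau)$ such that*

$$w_{\tau,H^*}(y)\ge w_{\tau,H^*}(0)+(1-3\varepsilon)y^2\quad\text{for all }y,$$

*and the infimum defining $w_{\tau,H^*}(0)$ is not attained. Moreover, $\|H^*\|\le c\sqrt\varepsilon$ with $c$ independent of $\varepsilon$.*

*Proof.* *Step 1: the claim.* Take the constants from Proposition 4.2. Let $\tau=\tau_2$, let $l_0$ be an interior point of $I$, and define $\nu$ by $\nu y_1^2/2=3+32|z'|^2$. Put $B^e=e\cdot B$ and

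$$R_t=B^e_t-\min_{s\le t}B^e_s,\qquad l_t=l_0+\nu\Big(t-\int_0^tR\,\mathrm dB^e\Big),$$

$$\kappa_t=l_t-\nu R_t^2,\qquad p_t=-2\int_0^t\kappa\,z'\cdot\mathrm dB .$$

Let $\rho$ be the first time at which one of the conditions

$$t<\tau_2-\tau_1,\quad Z_tl_t\in\operatorname{int}I,\quad\tfrac12<Z_t<2,\quad\tfrac34<l_t<2,\quad R_t<R_0,\quad\nu R_t^2<\tfrac1{16},\quad|p_t|<\varepsilon$$

fails. By continuity, $\rho>0$ almost surely. Define

$$\phi_t(y)=l_t(y^2-R_t^2)+p_ty-2\varepsilon(|y|-y_1)_+^2 .$$

Apply Proposition 4.2 with the parameters $(\tau-\rho,Z_\rho l_\rho,R_\rho)$, and add $Z_\rho p_\rho y$ to the resulting function. By (4.1), this gives $w^\omega\in\mathcal V_{\tau-\rho}(c\varepsilon)$ with

$$w^\omega(y)\ge Z_\rho\phi_\rho(y)\quad\text{for all }y,\text{ with equality at }y=\pm R_\rho . \tag{5.2}$$

The claims for the $w^\omega$ can be chosen measurably. Indeed, $w_{\tau,H}(y)$ is Borel in $(\tau,H,y)$, being an infimum of continuous functions. So (4.4) defines a Borel relation between the parameters, the claim and the additive constant, and the Jankov–von Neumann theorem [14, Theorem 18.1] applies. The additive constants are bounded because $w(R)=0$ in (4.4).

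Let $H^*$ be the claim given by Lemma 4.1 with $\xi=\bar u\cdot B_\rho$. Then $\|H^*\|\le c\sqrt\varepsilon$. For $u\in\mathcal U(K-\bar u)$, put $Y=y+G(u)$. By Lemma 4.1, there is a constant $j$ such that the infimal cost over all continuations of $\bar u+u$ after $\rho$ equals

$$j+\mathrm E[w^\omega(Y_\rho)]. \tag{5.3}$$

*Step 2: a lower bound.* We have $\mathrm d(R^2)=2R\,\mathrm dB^e+\mathrm dt$, and so

$$\mathrm d(Y^2-R^2)=2(Yu-Re)\cdot\mathrm dB+(|u|^2-1)\,\mathrm dt .$$

The $\mathrm Q$-drift of $l(Y^2-R^2)$ is therefore

$$\nu(Y^2-R^2)+l(|u|^2-1)-2\nu R(Ye\cdot u-R)=\nu|Ye-Ru|^2+\kappa(|u|^2-1).$$

The $\mathrm Q$-drift of $pY$ is $-2\kappa z'\cdot u$. Hence that of $\phi_t(Y_t)$ is

$$\Delta=\nu|Ye-Ru|^2+\kappa\Lambda(u)-2\varepsilon\,1_{\{|Y|>y_1\}}|u|^2 . \tag{5.4}$$

On $[0,\rho]$, we have $0<\kappa\le2$ and $\kappa-\nu R^2\ge\frac58$. If $|Y|\le y_1$, then $\Delta\ge0$ by (5.1). If $|Y|>y_1$, then $|Ye-Ru|^2\ge Y^2/2-R^2|u|^2$ gives

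$$\Delta\ge\tfrac12\nu y_1^2+\tfrac18|u|^2-2-4|z'||u|\ge1. \tag{5.5}$$

The processes $Z,l,p,R$ are bounded on $[0,\rho]$, and $\sup_t|Y_t|\in L^2$. So the local $\mathrm P$-martingale $Z\phi(Y)-\int Z\Delta\,\mathrm dt$, stopped at $\rho$, is a martingale. With (5.2), we obtain

$$\mathrm E[w^\omega(Y_\rho)]\ge\mathrm E[Z_\rho\phi_\rho(Y_\rho)]=\phi_0(y)+\mathrm E_{\mathrm Q}\int_0^\rho\Delta\,\mathrm dt\ge(1-3\varepsilon)y^2 . \tag{5.6}$$

*Step 3: the bound is sharp for $y=0$.* Let $\operatorname{sgn}0=1$. On a grid of mesh $1/i$, define $Y^i=\int s^i\,\mathrm dB^e$ recursively, where $s^i$ is the sign of $Y^i$ at the preceding grid point. This corresponds to $u^i=s^ie\in\mathcal U(K-\bar u)$. Each $Y^i$ is a $\mathrm Q$-Brownian motion, so

$$\mathrm E_{\mathrm Q}\int_0^\tau|s^i-\operatorname{sgn}Y^i|^2\,\mathrm dt\to0 .$$

Hence $\int\operatorname{sgn}(Y^i)\,\mathrm dY^i$ converges to $B^e=\int s^i\,\mathrm dY^i$, uniformly in time in $L^2(\mathrm Q)$. By Tanaka's formula and Skorokhod's lemma [18, Chapter VI], $|Y^i|$ is the reflection at zero of $\int\operatorname{sgn}(Y^i)\,\mathrm dY^i$. Thus $\sup_{t\le\tau}\big||Y^i_t|-R_t\big|\to0$ in $L^2(\mathrm Q)$.

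For $u^i$, formula (5.4) gives $0\le\Delta\le\nu(Y^i-Rs^i)^2$, so the integral in (5.6) tends to $0$. By the equality in (5.2) and the Lipschitz property noted in Section 4.1,

$$w^\omega(y)-Z_\rho\phi_\rho(y)\le c(1+|y|)\,\big||y|-R_\rho\big| .$$

Since $Z_\rho\ge\frac12$, it follows that $\mathrm E[w^\omega(Y^i_\rho)]\to0$. By (5.3) and (5.6), we conclude that $w_{\tau,H^*}(0)=j$ and that the asserted inequality holds.

*Step 4: the infimum is not attained.* Suppose that $\bar u+u$ is optimal for $y=0$. By (5.6), $\Delta=0$ almost everywhere on $[0,\rho]$. By (5.4) and (5.5), this means that $Ye=Ru$ and $\Lambda(u)=0$. As $R>0$ almost everywhere and $z'\cdot e=0$, we get $|Y|=R$ and $u=\operatorname{sgn}(Y)e$. Thus

$$\mathrm dY=\operatorname{sgn}(Y)\,\mathrm dB^e\quad\text{on }[0,\rho],\qquad Y_0=0 .$$

We localise the classical argument that this equation has no strong solution. Let $\tilde Y=Y$ on $[0,\rho]$ and $\tilde Y=Y_\rho+B^e-B^e_\rho$ afterwards, and put $B^\perp=B-B^ee$. By Lévy's theorem, $\tilde Y$ is a $\mathrm Q$-Brownian motion independent of $B^\perp$. So for $t>0$, the variable $\operatorname{sgn}\tilde Y_t$ is symmetric and independent of $(|\tilde Y|,B^\perp)$.

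The process $\tilde B=\int\operatorname{sgn}(\tilde Y)\,\mathrm d\tilde Y$ is adapted to the filtration of $|\tilde Y|$ and equals $B^e$ on $[0,\rho]$. Since $\tilde Y_t$ is $\mathcal F_t$-measurable, we have $\tilde Y_t=\Psi_t(B^e,B^\perp)$ for a Borel functional $\Psi_t$ of the paths up to time $t$. Therefore

$$\mathrm Q[\rho>t]\le\mathrm Q\big[\operatorname{sgn}\tilde Y_t=\operatorname{sgn}\Psi_t(\tilde B,B^\perp)\big]=\tfrac12 .$$

Letting $t\downarrow0$ contradicts $\rho>0$. ∎

### 5.2. The characterisation

We can now prove the main result.

**Theorem 5.1.** *In the model of Section 2, let $C\subseteq\mathbb R^d$ be nonempty and closed. Consider either (2.1), with any fixed $x$, or (2.2). The following are equivalent.*

(a) *The problem has a solution for every $H\in L^2$.*

(b) *The problem has a solution for every $H$ in some nonempty open subset of $L^2$.*

(c) *$C$ is convex or $C+\mathbb R\pi^*=C$.*

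*Proof.* Theorem 3.1 gives (c)⇒(a), and (a)⇒(b) is clear. Suppose that (c) fails. We show that the claims without a solution are dense.

Let $\mathcal G$ be the closed set of admissible final wealths. Let $H_0$ have a nearest point $g=\hat x+G_T(\hat u)$ in $\mathcal G$, and put $N=s(H_0-g)$ with $s\in(0,1)$. By Proposition 2.2(a), the claims $g+N$ obtained in this way are dense, so it suffices to approximate them. Optimality of $g$ gives

$$2\,\mathrm E[N(g'-g)]\le s\|g'-g\|^2\quad\text{for all }g'\in\mathcal G. \tag{5.7}$$

Take $\varepsilon\in(0,\frac14]$ with $3\varepsilon<1-s$, and take $\tau$ and $H^*$ from Proposition 5.1. Put $t_0=T-\tau$, $W'=W_{t_0+\cdot}-W_{t_0}$, $N_{t_0}=\mathrm E[N\mid\mathcal F_{t_0}]$ and

$$H=\hat x+G_{t_0}(\hat u)+N_{t_0}Z_T/Z_{t_0}+H^*(W').$$

As $\varepsilon\to0$, we have $t_0\to T$ and $\|H^*\|\to0$, so $H\to g+N$ in $L^2$.

For an admissible pair $(x',u)$, let $Y=x'-\hat x+G_{t_0}(u)-G_{t_0}(\hat u)$. Switching from $u$ to $\hat u$ at time $t_0$ shows that $g+Y\in\mathcal G$. Hence $2\,\mathrm E[N_{t_0}Y]\le s\,\mathrm E[Y^2]$ by (5.7). Up to a constant independent of $(x',u)$, the mean squared hedging error for $H$ equals

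$$\mathrm E\big[(Y+G_T(u)-G_{t_0}(u)-H^*(W'))^2\big]-2\,\mathrm E[N_{t_0}Y].$$

Conditioning on $\mathcal F_{t_0}$ and using Proposition 5.1, we see that this is at least

$$w_{\tau,H^*}(0)+(1-3\varepsilon-s)\,\mathrm E[Y^2].$$

The value $w_{\tau,H^*}(0)$ is approached by using $(\hat x,\hat u)$ until $t_0$ and a minimising sequence for $H^*$ afterwards. So a solution would have $Y=0$. Given $\mathcal F_{t_0}$, its continuation would almost surely attain $w_{\tau,H^*}(0)$, which contradicts Proposition 5.1. ∎

Call $C$ *solvable* if condition (a) of Theorem 5.1 holds.

**Corollary 5.1.** *In the model of Section 2, the following hold.*

(a) *If $d=1$ and $\mu\ne0$, then $C$ is solvable if and only if it is an interval.*

(b) *If $C$ contains no line, for instance if it is bounded or discrete, then it is solvable if and only if it is convex or $\mu^\top\vartheta$ is constant on $C$.*

(c) *For fixed $\sigma$, the set $C$ is solvable for every $\mu$ if and only if it is convex.*

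(d) *Every $H\in L^2$ has exactly one optimal final wealth if and only if $C$ is convex.*

*Proof.* We have $\pi^*=0$ exactly when $\mu$ is orthogonal to $C-C$. This gives (a) and (b).

Every $\pi\in\operatorname{span}(C-C)$ arises as $\pi^*$, namely for $\mu=\sigma\sigma^\top\pi$. A set invariant in all these directions is affine, and this gives (c).

For (d), only the invariant nonconvex case remains. In the notation of the proof of Theorem 3.1, take $H=z\cdot B_T$, where $z$ has two nearest points in $K$. The two choices of $\operatorname{pr}(z)$ give two continuous optimal strategies with different initial values. By Proposition 2.1, their final wealths differ. ∎

**Example 5.1.** Let $\mu\neq0$. The claims without an optimal hedge are dense in $L^2$ for each of the following constraints:

- round lots, $C=\mathbb Z^d$;
- minimum position sizes, $C=(\{0\}\cup[1,\infty))^d$;
- holding at most $k$ of the $d$ assets, where $1\le k<d$.

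Indeed, in each case $C$ is nonconvex, $\pi^*\ne0$, and $C$ is not invariant along any line.

**Remark 5.1.** Corollary 5.1(c) shows that in Theorem 4.1 of [7], convexity cannot be replaced by any weaker condition on a constant constraint set alone. On the other hand, Theorem 5.1 gives no characterisation for random coefficients, random constraints, larger filtrations or prices with jumps. In particular, it does not cover integer numbers of shares in the Black–Scholes model, as opposed to the Bachelier model. Nor does it decide whether a particular standard option has an optimal hedge.

### 5.3. Related work

For convex constraints, existence was proved by Labbé and Heunis [15] in an Itô process model and by Czichowsky and Schweizer [7] for semimartingales. The closedness theorem of [7] and its extension in [8] do not need convexity, but their general existence results do. The gap between these two types of statement is the starting point of the present paper. Theorem 5.1 shows that it is a real one: unless $C$ is invariant, closedness yields existence for all claims only in the convex case.

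Nonconvex constraints cause no such difficulty in several neighbouring problems. Hu, Imkeller and Müller [12] obtain optimal strategies under closed constraints for exponential utility with a bounded liability. There the optimal position does not depend on current wealth, so no feedback equation with a discontinuous coefficient has to be solved. Invariance has a similar effect in Theorem 3.1, where the feedback is linear. In finite discrete time, Pennanen, Perkkiö and Rásonyi [16] prove existence results for nonconvex problems by dynamic programming. Gerhold and Krühner [11] treat one-period variance-optimal hedging with integer positions as a closest vector problem. Ji and Xue [13] derive a maximum principle for linear-quadratic problems with a nonconvex control domain, assuming that an optimal control is given.

It is classical that the natural optimal feedback in a control problem may lead to an equation without a strong solution. Examples are due to Beneš, Karatzas and Rishel [2] and, more recently, Cox and Robinson [5]. The facts about Tanaka's equation used in Section 5.1 are also standard [18]. Those works concern specific control problems. What is new here, to the best of our knowledge, is that the obstruction is produced for every closed set which violates (1.1), and near every claim.

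Finally, Corollary 5.1(d) says that the set of constrained final wealths is a Chebyshev set only when it is convex. This does not follow from general Hilbert space theory; see the survey [10] and the recent construction of nonconvex Chebyshev sets by Bardamov and Skvortsov [1].
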